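# A short convergence proof for two self-adaptive subgradient extragradient-type methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Wang proposed two self-adaptive methods for variational inequalities with a Lipschitz continuous mapping $f$ on a convex level set $C=\{c\le 0\}$ in a real Hilbert space. We derive both of their convergence theorems from one elementary inequality. If $f$ is strongly pseudomonotone, the first method converges Q-linearly to the unique solution, whose existence is also proved. If $f$ is monotone, $c'$ is $K$-Lipschitz and the problem has a solution with a multiplier $\eta$ (taken where $f\neq0$, unless $f$ vanishes at every solution), the second method converges weakly whenever $\lambda_{-1}\eta K<1-\rho^2$. Here $\lambda_{-1}$ is the initial step size and $\rho$ is the parameter of the step-size test. This is twice the original range of step sizes. The only Hilbert space results quoted are the projection inequalities and weak compactness.

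**Keywords:** Variational inequality; Subgradient extragradient algorithm; Tseng's method; Strongly pseudomonotone; Weak convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:H\to H$. The problem $VI(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

We write $\mathrm{SOL}(C,f)$ for the set of such points.

Projecting onto $C$ can be expensive. Tseng's method [14] and the subgradient extragradient method [2] do so only once per iteration. When $C$ is a level set of a smooth convex function, He and Wu [5] use half-spaces alone. Ma and Wang [8] combined these ideas in two methods of the form

$$y^k=P_{D_k}\big(x^k-\lambda_kf(x^k)\big),\qquad x^{k+1}=P_{C_k}\big(y^k+\lambda_k(f(x^k)-f(y^k))\big), \tag{1.2}$$

where $C_k\supset C$ comes from linearizing the constraint and $\lambda_k$ is adaptive. Their main results are strong convergence for $D_k=C$ and strongly pseudomonotone Lipschitz $f$ [8, Theorem 3.1], and weak convergence for $D_k=C_k$ and monotone Lipschitz $f$, under a smoothness assumption on the constraint and a step-size bound involving a multiplier [8, Theorem 4.1].

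The work closest to the first result is that of Boţ, Csetnek and Vuong [1], who proved linear convergence of Tseng's method under strong pseudomonotonicity. Both [1] and [8] quote a separate theorem, such as that of [10], for the existence of the solution. The work closest to the second result is [5]. Both [5] and [8] use the characterization of He and Xu [6] to obtain a multiplier at every solution, and their arguments need a common bound for these multipliers. This suggests two questions.

**Question 1** *Can existence, strong convergence and the linear rate be obtained together by a short elementary argument?*

**Question 2** *Can weak convergence be proved from the one multiplier in the step-size bound, without characterizing the other solutions?*

We answer both affirmatively. A single inequality, Lemma 3.1, takes the place of Lemmas 3.2, 3.3 and 4.1 of [8]. For Question 1, a short induction produces the point at which this inequality becomes a contraction. For Question 2, we observe that the constraint violations of the points $y^k$ are summable. Moving $y^k$ into $C$ along a segment therefore costs only a summable error, and no further multipliers are needed. The individual devices are classical and are credited where they occur. The contribution is the shorter route through them.

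Section 2 fixes notation. Sections 3 and 4 treat the two algorithms. Section 5 gives two examples on the role of the multiplier, which are not needed for the proofs.

## 2 Preliminaries

The projection onto a nonempty closed convex set $D$ satisfies

$$\langle x-P_Dx,\,P_Dx-u\rangle\ge0,\qquad\|P_Dx-u\|\le\|x-u\|,\quad\forall x\in H,\ u\in D. \tag{2.1}$$

Bounded closed convex sets are weakly compact. Every bounded sequence has a weak cluster point, meaning the weak limit of a subsequence, and it converges weakly if it has only one.

**Definition 2.1** The mapping $f$ is

(a) *monotone* if $\langle f(y)-f(x),y-x\rangle\ge0$ for all $x,y\in H$;

(b) *$\sigma$-strongly pseudomonotone on $C$*, where $\sigma>0$, if for all $x,y\in C$,
$$\langle f(x),y-x\rangle\ge0\ \Longrightarrow\ \langle f(y),y-x\rangle\ge\sigma\|y-x\|^2.$$

**Lemma 2.1** (Minty [9]) *Let $f$ be continuous and $u\in C$. If $\langle f(v),v-u\rangle\ge0$ for all $v\in C$, then $u\in\mathrm{SOL}(C,f)$.*

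*Proof* Given $x\in C$, take $v=u+t(x-u)$, divide by $t$ and let $t\downarrow0$. □

## 3 Convergence of the algorithm with one half-space projection

From now on $C=\{x\in H\mid c(x)\le0\}$ with $c:H\to\mathbb R$ convex. For a subgradient $\zeta^k\in\partial c(x^k)$, put

$$C_k=\{x\in H\mid c(x^k)+\langle\zeta^k,x-x^k\rangle\le0\}.$$

This set is closed and convex, and it contains $C$. In this section we assume:

**C1:** *$f$ is Lipschitz continuous on $H$ and $\sigma$-strongly pseudomonotone on $C$.*

**Algorithm 1** ([8]) Fix $x^{-1},y^{-1},x^0\in H$, $\rho,\delta\in(0,1)$ and $\lambda_{-1}>0$. For $k=0,1,\dots$:

*Step 1.* Set
$$\lambda_k=\begin{cases}\lambda_{k-1},&\text{if }\lambda_{k-1}\|f(x^{k-1})-f(y^{k-1})\|\le\rho\|x^{k-1}-y^{k-1}\|,\\ \delta\lambda_{k-1},&\text{otherwise.}\end{cases}\tag{3.1}$$

*Step 2.* Compute $y^k$ and $x^{k+1}$ from (1.2) with $D_k=C$.

We use the abbreviations
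$$r_k=\|x^k-y^k\|,\qquad\Delta_k(u)=\|x^k-u\|^2-\|x^{k+1}-u\|^2.$$

The first lemma serves both algorithms. It is Tseng's estimate [14], arranged as in the hybrid extragradient framework of Solodov and Svaiter [13]. Step-size tests of the type (3.1) go back to Khobotov [7].

**Lemma 3.1** *Let $f$ be $L$-Lipschitz continuous. Let the iterates satisfy (1.2) and (3.1), where $D_k$ and $C_k$ are any closed convex sets containing $C$. Then there are $m\ge0$ and $\lambda\in(0,\lambda_{-1}]$ such that, for all $k\ge m$, we have $\lambda_k=\lambda$, $\lambda\|f(x^k)-f(y^k)\|\le\rho r_k$, and*

$$\Delta_k(u)\ge(1-\rho^2)r_k^2+2\lambda\langle f(y^k),y^k-u\rangle,\quad\forall u\in C. \tag{3.2}$$

*Proof* The test in (3.1) can fail only while the step size exceeds $\rho/L$, and each failure multiplies the step size by $\delta$. So it fails only finitely often, which gives $m$ and $\lambda$.

For $k\ge m$, put $a=x^k-y^k$, $b=y^k-u$ and $e=\lambda(f(x^k)-f(y^k))$, so that $\|e\|\le\rho\|a\|$. By (2.1), the first projection gives $\langle a-e,b\rangle\ge\lambda\langle f(y^k),b\rangle$, and the second gives $\|x^{k+1}-u\|\le\|b+e\|$. Hence

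$$\Delta_k(u)\ge\|b+a\|^2-\|b+e\|^2=\|a\|^2-\|e\|^2+2\langle a-e,b\rangle,$$

and (3.2) follows. □

The next lemma replaces the existence theorem quoted in [8]. If existence is granted, (3.3) is immediate from Definition 2.1(b). The proof adapts the elementary approach of Granas and Lassonde [4] to the KKM principle for convex sets.

**Lemma 3.2** *Under C1, $VI(C,f)$ has exactly one solution $x^*$, and*

$$\langle f(y),y-x^*\rangle\ge\sigma\|y-x^*\|^2,\quad\forall y\in C. \tag{3.3}$$

*Proof* Suppose $x^*\in C$ satisfies (3.3). It is a solution by Lemma 2.1. Any solution $y$ makes the left side of (3.3) nonpositive, so $y=x^*$.

To find such a point, put $g_y(p)=\sigma\|y-p\|^2-\langle f(y),y-p\rangle$ for $y\in C$. The sets $\{p\in C\mid g_y(p)\le0\}$ are bounded, closed and convex. By weak compactness, it suffices to show that for each nonempty finite $F\subset C$, the convex function $g_F=\max_{y\in F}g_y$ is nonpositive somewhere on $\operatorname{conv}F$.

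Let $F$ be a counterexample of least size. Then $|F|\ge2$, since $g_y(y)=0$. Let $p$ minimize $g_F$ on $\operatorname{conv}F$. As $p\in\operatorname{conv}F$, some $z\in F$ has $\langle f(p),z-p\rangle\ge0$, and C1 gives $g_z(p)\le0<g_F(p)$. Thus $g_{F\setminus\{z\}}=g_F$ near $p$. So $p$ is a local, hence global, minimizer of $g_{F\setminus\{z\}}$ on $\operatorname{conv}F$, with a positive value. This makes $F\setminus\{z\}$ a smaller counterexample, a contradiction. □

**Theorem 3.1** *Under C1, the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 1 converge strongly to the unique solution $x^*$ of $VI(C,f)$. Moreover, $\{x^k\}$ converges Q-linearly: with $m,\lambda$ from Lemma 3.1 and $\beta=\min\{(1-\rho^2)/2,\ \lambda\sigma\}$,*

$$\|x^{k+1}-x^*\|^2\le(1-\beta)\|x^k-x^*\|^2,\quad\forall k\ge m.$$

*Proof* Since $y^k\in C$, (3.2) and (3.3) give

$$\Delta_k(x^*)\ge2\beta\big(\|x^k-y^k\|^2+\|y^k-x^*\|^2\big)\ge\beta\|x^k-x^*\|^2.$$

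This is the stated contraction, so $x^k\to x^*$. Then $\Delta_k(x^*)\to0$, and the first inequality gives $y^k\to x^*$. □

**Remark 3.1** The last estimate is the one used for the rate in [8, Theorem 3.3]. Using it at once makes the summation argument of [8, Theorem 3.1] unnecessary. Since Lemma 3.1 allows $C_k=H$, the proof also covers the variant without a second projection [8, Theorem 3.2].

## 4 Convergence of the algorithm with two half-space projections

The conditions of [8] for the second method are as follows.

**A1:** *$\mathrm{SOL}(C,f)\ne\emptyset$.*

**A2:** *$f$ is monotone and Lipschitz continuous on $H$.*

**A3:** *$c$ is convex and Gâteaux differentiable, and $c'$ is $K$-Lipschitz continuous.*

**Algorithm 2** ([8]) Proceed as in Algorithm 1, with $\zeta^k=c'(x^k)$ and $D_k=C_k$.

The step-size condition in [8, Theorem 4.1] is $\lambda_{-1}\le(1-\rho^2)/(2\eta K)$. The number $\eta$ is introduced there at a solution $p$ with $f(p)\ne0$, through the relations $c(p)=0$ and $f(p)=-\eta c'(p)$. We record this as a definition, and include the case in which $f$ vanishes at every solution.

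**Definition 4.1** A number $\eta\ge0$ is a *multiplier* of $VI(C,f)$ if

$$f(p)=-\eta c'(p),\qquad\eta c(p)=0 \tag{4.1}$$

for some $p\in\mathrm{SOL}(C,f)$, where $f(p)\ne0$ is required unless $f$ vanishes on all of $\mathrm{SOL}(C,f)$. In the latter case one may take $\eta=0$.

The statement in [8] presupposes that $\eta$ exists. Example 5.2 shows that convergence can fail for every step size when it does not.

**Theorem 4.1** *Assume A1–A3. Let $\eta$ be any one multiplier of $VI(C,f)$, and let $\lambda_{-1}\eta K<1-\rho^2$. Then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 2 converge weakly to the same solution of $VI(C,f)$. In particular, this holds when $0<\lambda_{-1}\le(1-\rho^2)/(2\eta K)$.*

*Proof* Let $k\ge m$. By monotonicity, (3.2) gives

$$\Delta_k(v)\ge(1-\rho^2)r_k^2+2\lambda\langle f(v),y^k-v\rangle,\quad\forall v\in C. \tag{4.2}$$

Integrating $c'$ along the segment from $x^k$ to $y^k$ gives $c(y^k)\le c(x^k)+\langle c'(x^k),y^k-x^k\rangle+\frac K2r_k^2$. Since $y^k\in C_k$ and $c$ is convex,

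$$c(v)+\langle c'(v),y^k-v\rangle\le c(y^k)\le\varepsilon_k:=\tfrac K2r_k^2,\quad\forall v\in H. \tag{4.3}$$

*Step 1: the errors are summable.* By (4.1) and (4.3), $\langle f(p),y^k-p\rangle\ge-\eta\varepsilon_k$. So (4.2) yields

$$\Delta_k(p)\ge(1-\rho^2-\lambda\eta K)\,r_k^2,$$

and the coefficient is positive. Hence $\{x^k\}$ is bounded and $\sum r_k^2<\infty$. As $y^k\in C_k$, (2.1) gives $\|x^{k+1}-y^k\|\le\rho r_k$. Therefore $x^{k+1}-x^k\to0$, and $\Delta_k(v)\to0$ for every $v$.

*Step 2: every weak cluster point $u$ of $\{x^k\}$ is a solution.* Since $r_k\to0$, a subsequence of $\{y^k\}$ converges weakly to $u$. Along it, (4.3) with $v=u$ gives $c(u)\le0$, and (4.2) gives $\langle f(v),u-v\rangle\le0$ for all $v\in C$. Now apply Lemma 2.1.

*Step 3: $\|x^k-u\|$ converges for every such $u$.* We claim that for some $M\ge0$ independent of $k$,

$$\langle f(u),y^k-u\rangle\ge-M\varepsilon_k. \tag{4.4}$$

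This is trivial if $f(u)=0$. Otherwise Definition 4.1 gives $f(p)\ne0$, hence $c'(p)\ne0$. So $p$ does not minimize $c$, and there is a point $s$ with $\gamma:=-c(s)>0$. By convexity and $c(y^k)\le\varepsilon_k$,

$$\frac{\gamma y^k+\varepsilon_ks}{\gamma+\varepsilon_k}\in C.$$

Inserting this point into (1.1) for the solution $u$ gives (4.4) with $M=\langle f(u),s-u\rangle/\gamma$. By (4.2) and (4.4), the nonnegative sequence $\|x^k-u\|^2+2\lambda M\sum_{j\ge k}\varepsilon_j$ is nonincreasing. Thus $\|x^k-u\|$ converges.

Finally, let $u$ and $u'$ be weak cluster points. Subtracting the two squared distances shows that $\langle x^k,u-u'\rangle$ converges. Its limit equals both $\langle u,u-u'\rangle$ and $\langle u',u-u'\rangle$, so $u=u'$. Hence $\{x^k\}$ converges weakly to a solution, and $\{y^k\}$ has the same weak limit because $r_k\to0$. □

**Remark 4.1**

(a) Step 1 is the multiplier estimate of [5, 8], used at a single solution. The convex combination with a strictly feasible point in Step 3 is the device behind Robinson's error bound [12]. The use of summable errors is the standard quasi-Fejér argument (see [3]), and the last paragraph is Opial's argument [11].

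(b) The proof does not use the characterization of [6] or the theorem on weak lower semicontinuity of convex functions. It also needs no new estimate to identify the cluster points, because Step 2 only passes to the limit in (4.2) and (4.3).

(c) Two gaps in the argument of [8] are closed along the way. First, its coefficient $1-\rho^2-2\lambda_k\eta K$ can vanish at the permitted endpoint, and then $r_k\to0$ does not follow. The constant $K/2$ in (4.3) removes this problem and doubles the range. Second, it applies Opial's lemma to the whole solution set, although $\eta$ depends on the solution (Example 5.1). In Step 3 the size of $M$ is irrelevant, so no common bound is needed.

## 5 Examples

Both examples are in $H=\mathbb R^2$ and satisfy A1–A3 with $K=2$.

**Example 5.1** (The multipliers may be unbounded.) Let $c(x)=x_2+x_2^2$ and $f(x)=(x_2,-x_1)$. Then $C=\{x\mid-1\le x_2\le0\}$. For each $t>0$, the point $p=(t,0)$ is a solution with $c(p)=0$ and $f(p)=-t\,c'(p)$. So no positive step size satisfies the bound of [8] at all solutions simultaneously. Theorem 4.1 applies to every $\lambda_{-1}>0$, by taking $t$ small.

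**Example 5.2** (The existence of a multiplier cannot be dropped.) Let $c(x)=\|x\|^2$ and $f\equiv(1,0)$. Then $C=\mathrm{SOL}(C,f)=\{0\}$, and there is no multiplier because $c'(0)=0$. Since $f$ is constant, any initial step size $\lambda=\lambda_{-1}$ is kept forever, and $x^{k+1}=y^k$ in Algorithm 2. Put

$$w_\pm=\frac\lambda2\Big(-1,\ \pm\frac1{\sqrt3}\Big).$$

If $x^k=w_\pm$, then $C_k=\{x\mid\langle w_\pm,x\rangle\le\lambda^2/6\}$. The point $w_\mp$ lies on the boundary of $C_k$, and $x^k-\lambda f(x^k)=w_\mp+2w_\pm$. Hence $x^{k+1}=w_\mp$. Started at $x^0=w_+$, the algorithm alternates between $w_+$ and $w_-$.
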